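\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Soft Covering of All Marginals Beyond Random Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How small can a codebook over an alphabet of size $q$ be if every $k$ coordinates of a uniformly chosen codeword must be within total variation $\varepsilon$ of uniform? This property protects a message in the wiretap channel of type II. When $k$ is a fixed fraction $\alpha\in(0,1)$ of the block-length $n$, high-probability soft covering and the union bound obtain it from about $q^k/\varepsilon^2$ random codewords. This work shows that if $q$ is a prime power but not a prime, the optimal size is $\Theta(q^k/\varepsilon)$ for all $2^{-cn}\le\varepsilon\le1/2$, with constants depending on $q$ and $\alpha$. On an interval of rates above the threshold, the optimal exponent is therefore exactly twice the random-coding exponent. The construction uses quotients of linear forms, and the matching lower bound holds for every alphabet. Bits behave differently. For $\varepsilon=2^{-\gamma n}$ with $0<\gamma<\alpha$, random binary codebooks are again strictly suboptimal, but if $\alpha\to0$ and $\gamma\ge\alpha/\log^2(1/\alpha)$, the optimal size is $2^k/\varepsilon^{2-o(1)}$.
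\end{abstract}

\section{Soft Covering of All Marginals}

A codebook soft-covers a distribution when a randomly chosen codeword, seen through a channel, approximately has that distribution. The idea is due to Wyner \cite{wyner}. Cuff \cite{cuff} proved that a random codebook does this with a failure probability so small that one codebook can meet exponentially many such requirements at once. His motivating case was the wiretap channel of type II \cite{ozarow}. There the eavesdropper knows the code, chooses any set $T$ of $k=\lfloor\alpha n\rfloor$ positions in advance, and reads those symbols. A message stays hidden if its codebook looks uniform on every $T$.

Suppose that the error must be $2^{-\gamma n}$ in total variation. Applying \cite[Theorem~1]{cuff} to each $T$ shows that any rate above $\alpha\log q+2\gamma$ is enough. For independent uniform codewords the factor of two cannot be improved, even for a single $T$ \cite{yagli}. The question studied here is whether a carefully chosen codebook can improve it.

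It helps to look first at linear codes. A random linear code with $M$ words is exactly uniform on all but a fraction $q^k/M$ of the sets $T$, in expectation. On average over $T$ this is the square of the error of independent codewords. On each remaining set, however, the total variation is at least $1/2$, and the eavesdropper will choose such a set. What we need is a code with equally few defects that spreads them out, so that every $T$ has only a small fraction of defective patterns.

An example over $\F_4=\{0,1,\xi,\xi^2\}$ shows how this can be done. For $a\in\F_4$ and $b\in\F_2$ put $y=a/(b+\xi)$. The pairs $(a,b)$ that give each value of $y$ are the following.
\begin{center}
\begin{tabular}{c|cccc}
$y$ & $0$ & $1$ & $\xi$ & $\xi^2$\\ \hline
$b=0$ & $(0,0)$ & $(\xi,0)$ & $(\xi^2,0)$ & $(1,0)$\\
$b=1$ & $(0,1)$ & $(\xi^2,1)$ & $(1,1)$ & $(\xi,1)$
\end{tabular}
\end{center}
Each column is an affine line in $\F_2^3$, and its direction $(y,1)$ depends on $y$. Now let $a$ and $b$ be linear functions of the codeword index. The indices that produce a given pattern on $T$ are still the solutions of a linear system, but the matrix of that system changes with the pattern. Most of these matrices have full rank, whichever $T$ is chosen.

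A binary symbol cannot imitate this example, since two disjoint hyperplanes are parallel. We prove that the obstacle is real: in a range of parameters where quaternary codebooks save a factor $1/\varepsilon$, no binary codebook of any kind saves more than $(1/\varepsilon)^{o(1)}$.

\section{Literature}

The study of optimal codebooks began with resolvability \cite{hanverdu}. High-probability soft covering was applied to the wiretap channel of type II in \cite{goldfeld}, and \cite{ruzomberka} obtains secrecy from codewords with limited independence. The exact total variation exponent of random codebooks for one memoryless channel is found in \cite{yagli}, which leaves open how much optimized codebooks can gain. For one channel, \cite{he} improves on random coding when the channel is noiseless or the rate is high. A similar gain over universal hashing is known when randomness is extracted from one known source \cite{hayashi}. These improvements use knowledge of the channel or source. Here a single codebook has to serve $\binom nk$ different channels. When an extractor has to serve all sources of a given min-entropy, a loss of $2\log(1/\varepsilon)-O(1)$ bits is unavoidable \cite{rts}.

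In computer science our codebooks are called almost $k$-wise independent sample spaces \cite{naor,aghp}. The usual benchmark for their size is the random construction, which has $O((q^k+k\log n)/\varepsilon^2)$ points. Exact independence is limited by the bounds of Rao and Delsarte \cite{rao,delsarte}. If every binary pattern must have the right probability up to a factor $1\pm\varepsilon$, rank arguments show that the random construction is nearly optimal \cite{aakmrx,alon}. Those arguments bound a mean square. They do not give the same conclusion for total variation, which tolerates a few large deviations. We know of no earlier determination of the power of $1/\varepsilon$ that multiplies $q^k$ in total variation.

Three ingredients below are borrowed. The partition in the table is the affine part of a classical spread, and partitions into non-parallel affine subspaces are studied in \cite{bamberg}. Passing to linearly independent tuples in a random linear code is the method of Zyablov and Pinsker \cite{zp}. Both lower bounds start from the Krawtchouk kernels used in \cite{delsarte}.

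\section{Main Results}

Let $\mathcal X$ have $q\ge2$ elements. For a distribution $P$ on $\mathcal X^n$, let $P_T$ be its marginal on $T\subseteq[n]$, and let $Q_T$ be uniform on $\mathcal X^T$. Define
\begin{equation}
\Delta_k(P)=\max_{|T|=k}\|P_T-Q_T\|_{TV}.
\end{equation}
A codebook $C$ is a list of $M$ words, with repetitions allowed, and $\Delta_k(C)$ refers to a uniformly chosen entry. Let $M_q(n,k,\varepsilon)$ be the smallest size of a codebook with $\Delta_k(C)\le\varepsilon$. Logarithms are to base two.

The construction is as follows. Let $q=p^\nu$ with $p$ prime and $\nu\ge2$. Fix an $\F_p$-subspace $H\subset\F_q$ with $q/p$ elements and an element $\xi\notin H$. Let $V$ be an $\F_p$-vector space with $M$ elements. Draw $\F_p$-linear maps $A_i:V\to\F_q$ and $B_i:V\to H$, for $i\in[n]$, independently and uniformly. The \emph{quotient codebook} $\mathcal C$ has the codewords
\begin{equation}\label{eq:code}
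x_i(w)=\frac{A_i(w)}{B_i(w)+\xi},\qquad i\in[n],\quad w\in V.
\end{equation}
The denominators are never zero.

\begin{theorem}[Quotient codebooks]\label{thm:ach}
Let $q=p^\nu$ with $\nu\ge2$, and let $k\le n$. Let the integer $m$ satisfy $1\le m\le n/2$ and $(enq^2/2m)^{2m}\le q^k$. If $M\ge q^k$ is a power of $p$ and $(p/q)^m\le\varepsilon\le1$, then
\begin{equation}\label{eq:ach}
\P\big(\Delta_k(\mathcal C)>\varepsilon\big)\le4^{-m}+\binom nk\left(\frac{2q^k}{M\varepsilon}\right)^m .
\end{equation}
In particular, $M_q(n,k,\varepsilon)\le2p\big(2\binom nk\big)^{1/m}q^k/\varepsilon$.
\end{theorem}

\begin{theorem}[Converse for every alphabet]\label{thm:conv}
For every $q\ge2$ there is a $c>0$ with the following property. If $2^{-c\min\{k,n-k\}}\le\varepsilon\le1/2$, then every distribution $P$ on $\mathcal X^n$ with $\Delta_k(P)\le\varepsilon$ has at least $c\,q^k/\varepsilon$ atoms.
\end{theorem}

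\begin{theorem}[Converse for bits]\label{thm:bits}
There is an absolute constant $C$ with the following property. Let $t\ge2$ be even, let $3t\le k<n$, and let
\begin{equation}\label{eq:bitcond}
\left(\frac{144\,t}{n-k}\right)^{t/4}\le\varepsilon\le\frac14 .
\end{equation}
Then every distribution $P$ on $\{\pm1\}^n$ with $\Delta_k(P)\le\varepsilon$ has at least $(Ck/t)^{-8t}\,2^k/\varepsilon^2$ atoms.
\end{theorem}

\begin{theorem}[A construction for bits]\label{thm:tree}
For $n\ge4$ and integers $1\le d\le k<n$,
\begin{equation}
M_2(n,k,n2^{-d})\le6n^3\,2^{k+d}\left(1+\frac{n-k}{n-d}\right)^d .
\end{equation}
\end{theorem}

To compare these bounds with the random-coding rate $\alpha\log q+2\gamma$, define
\[
R_q(\alpha,\gamma)=\limsup_{n\to\infty}\frac1n\log M_q\big(n,\lfloor\alpha n\rfloor,2^{-\gamma n}\big).
\]

\begin{corollary}[Optimal size and rate]\label{cor:main}
Let $0<\alpha<1$.
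\begin{enumerate}
\item[(a)] Let $q$ be a prime power that is not prime. There is a $c_q>0$ such that, with $\gamma_0=c_q\min\{\alpha/\log(2/\alpha),\,1-\alpha\}$ and $k=\lfloor\alpha n\rfloor$,
\begin{equation}
M_q(n,k,\varepsilon)=\Theta\big(q^k/\varepsilon\big)\qquad\text{uniformly for }2^{-\gamma_0n}\le\varepsilon\le1/2 .
\end{equation}
The implied constants depend only on $q$ and $\alpha$. Hence $R_q(\alpha,\gamma)=\alpha\log q+\gamma$ for $0<\gamma\le\gamma_0$.
\item[(b)] For $0<\gamma<\alpha$,
\begin{equation}
R_2(\alpha,\gamma)\le\alpha+\gamma+\gamma\log\left(1+\frac{1-\alpha}{1-\gamma}\right)<\alpha+2\gamma .
\end{equation}
\item[(c)] As $\alpha\to0$, uniformly for $\alpha/\log^2(1/\alpha)\le\gamma<\alpha$,
\begin{equation}
R_2(\alpha,\gamma)=\alpha+\left(2-O\!\left(\frac{\log\log(1/\alpha)}{\log(1/\alpha)}\right)\right)\gamma .
\end{equation}
\end{enumerate}
\end{corollary}

For small $\alpha$, the value $\gamma=\alpha/\log^2(1/\alpha)$ lies in the ranges of both (a) and (c). At that point the excess rate is $\gamma$ for $q=4$ and $(2-o(1))\gamma$ for $q=2$.

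\begin{proof}[Proof of Theorem~\ref{thm:ach}]
Fix $T$ with $|T|=k$. For a pattern $y\in\F_q^T$, the equations $x_i(w)=y_i$ are equivalent to
\begin{equation}\label{eq:system}
A_i(w)-y_iB_i(w)=y_i\xi,\qquad i\in T.
\end{equation}
The left side is an $\F_p$-linear map from $V$ to $\F_q^T$. Call $y$ \emph{defective} if this map is not onto. A pattern that is not defective has probability exactly $q^{-k}$. Since the total variation equals $\sum_y[q^{-k}-P_T(y)]_+$, it is at most the fraction of defective patterns.

Let $\Tr:\F_q\to\F_p$ be the trace and let $H^*$ be the dual space of $H$. Define
\[
\mathcal D=\Big\{(\lambda,\mu)\in\F_q^n\times(H^*)^n:\ \sum_i\big[\Tr(\lambda_iA_i(w))-\mu_i(B_i(w))\big]=0\ \text{ for all }w\in V\Big\}.
\]
This is the kernel of a uniformly random $\F_p$-linear map into the dual of $V$. So any $j$ fixed linearly independent vectors all lie in $\mathcal D$ with probability $M^{-j}$.

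Call $(\lambda,\mu)\in\mathcal D$ a \emph{witness} for $y$ if $\lambda\ne0$, both $\lambda$ and $\mu$ vanish outside $T$, and $\mu_i(b)=\Tr(\lambda_iy_ib)$ for all $i\in T$ and $b\in H$. Every $\F_p$-linear functional on $\F_q^T$ has the form $\sum_i\Tr(\lambda_i\,\cdot)$, so $y$ is defective exactly when it has a witness. If $\lambda_i\ne0$, the map $y_i\mapsto\Tr(\lambda_iy_i\,\cdot)$ is linear and onto $H^*$. A given vector is therefore a witness for at most a fraction $(p/q)^{|\lambda|}$ of the patterns, where $|\lambda|$ is the Hamming weight.

In a witness, $\mu_i=0$ whenever $\lambda_i=0$. The number of vectors with this property and $0<|\lambda|\le2m$ is at most
\[
\sum_{j\le2m}\binom nj\Big(\frac{q^2}{p}\Big)^j\le\Big(\frac{en}{2m}\Big)^{2m}\Big(\frac{q^2}p\Big)^{2m}\le4^{-m}q^k .
\]
Let $\mathcal G$ be the event that $\mathcal D$ contains none of them. This event does not depend on $T$, and it fails with probability at most $4^{-m}$.

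Now draw patterns $y^1,\dots,y^m$ independently and uniformly. Let $\mathcal W$ be the event that they have linearly independent witnesses, one for each pattern. For a given pattern, a witness is determined by $\lambda$, so
\begin{equation}\label{eq:W}
\P(\mathcal W)\le(q^k/M)^m .
\end{equation}
On the other hand, fix maps for which $\mathcal G$ holds and more than a fraction $\varepsilon$ of the patterns on $T$ are defective. Suppose that independent witnesses have been chosen for $y^1,\dots,y^{j-1}$. Their span has at most $p^{m-1}$ elements. Together these are witnesses for at most a fraction
\[
p^{m-1}(p/q)^{2m}\le\tfrac12(p/q)^m\le\varepsilon/2
\]
of the patterns, where we used $q\ge p^2$. So with probability at least $\varepsilon/2$ the pattern $y^j$ has a witness outside the span. For such maps, $\mathcal W$ has conditional probability at least $(\varepsilon/2)^m$.

By \eqref{eq:W}, such maps occur with probability at most $(2q^k/M\varepsilon)^m$. The union bound over $T$ gives \eqref{eq:ach}. The last claim follows by taking the smallest power of $p$ for which the second term of \eqref{eq:ach} is at most $1/2$.
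\end{proof}

Both converses use the following kernels. For $x,x'\in\mathcal X^N$ put
\[
u_j=\frac{q\,\one\{x_j=x_j'\}-1}{q-1},\qquad\bar u=\frac1N\sum_ju_j,\qquad K_i(x,x')=\E_J\prod_{j\in J}u_j ,
\]
where $J$ is a uniform $i$-subset of $[N]$. Note that $|K_i|\le1$ and $K_i(x,x)=1$. Identify $\mathcal X$ with $\mathbb Z_q$. Then $u_j$ is the average of $\chi(x_j)\overline{\chi(x_j')}$ over the nontrivial characters $\chi$. So for independent $X,X'$ with the same distribution,
\begin{equation}\label{eq:psd}
\E K_i(X,X')=\E_{J,\chi}\,|\E\chi(X_J)|^2\ge0,
\end{equation}
where $\chi$ is uniform among the characters of $\mathbb Z_q^J$ that are nontrivial in every coordinate.

\begin{lemma}\label{lem:K}
Let $i\ge1$ and $3\sqrt{i/N}\le z\le1/2$.
\begin{enumerate}
\item[(a)] $|K_i|\le(2|\bar u|+2z)^i$.
\item[(b)] If $i$ is even, then $K_i\ge-(4z)^i$ always, and $K_i\ge(|\bar u|/3)^i$ when $|\bar u|\ge2z$.
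\item[(c)] If $i$ is even and $X,X'$ are independent with a common distribution having at most $M$ atoms, then $\E K_i(X,X')\ge1/M-(4z)^i$.
\end{enumerate}
\end{lemma}

\begin{proof}
The identity $(q-1)u_j^2=(q-2)u_j+1$ gives the recurrence
\[
\bar uK_s=\Big(1-\frac sN\Big)K_{s+1}+\frac sN\,\frac{q-2}{q-1}K_s+\frac sN\,\frac1{q-1}K_{s-1}.
\]
So $K_i$ is a polynomial of degree $i$ in $\bar u$ that equals $1$ at $\bar u=1$. Its roots $z_1,\dots,z_i$ are the eigenvalues of the $i\times i$ tridiagonal matrix of the recurrence. After symmetrization, that matrix has diagonal entries in $[0,i/N]$ and off-diagonal entries in $[0,\sqrt{i/N}]$. Hence the roots are real, $|z_s|\le z$, and
\[
K_i=\prod_{s=1}^i\frac{\bar u-z_s}{1-z_s}.
\]
This gives (a). For even $i$ the product is negative only if $|\bar u|\le z$, and each factor has modulus at least $|\bar u|/3$ if $|\bar u|\ge2z$. This gives (b). Part (c) follows from (b) and $\P(X=X')\ge1/M$.
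\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Lemma~\ref{lem:K}(c) forces a mean square deviation. The difficulty is that this deviation might sit on a few very heavy patterns, where it costs little in total variation. We rule this out by revealing coordinates one at a time and stopping when a pattern becomes heavy.

Put
\[
\theta=\tfrac14q^{-4},\qquad L=3q^2/\theta,\qquad z=\tfrac14L^{-12},
\]
and take $c\le z^2/9$. Let $M$ be the number of atoms of $P$. Always $M\ge(1-\varepsilon)q^k$, which settles the case $\varepsilon>L^{-4}/16$ if $c$ is small enough. So assume that $\varepsilon\le L^{-4}/16$ and $M\le q^k/\varepsilon$.

Let $r$ be the largest even integer with $16\varepsilon L^r\le1$. Then $r\ge4$ and $1/\varepsilon\le L^{2r}$. Also $r\le\log(1/\varepsilon)\le c\min\{k,n-k\}$. Thus $r\le k$, and Lemma~\ref{lem:K} applies with our $z$ to all degrees up to $r$ and all lengths from $n-k$ upward.

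\emph{Step 1: conditioning.}
For a value $y$ of the first $k-r$ coordinates, let $P^y$ be the conditional distribution of the other $N=n-k+r$ coordinates. Put $\delta(y)=\E_J\|P^y_J-Q_J\|_1$, where $J$ is a uniform $r$-subset of them. By the triangle inequality, the mean of $\delta(y)$ under $P$ is at most $4\varepsilon$. At most a quarter of all values $y$ carry more than $4Mq^{r-k}$ atoms, and these values have probability at most $1/4+\varepsilon$. So there is a $y$ of positive probability for which $P'=P^y$ has $M'$ atoms and
\begin{equation}\label{eq:cell}
\delta:=\delta(y)\le16\varepsilon\le L^{-r},\qquad M'\le4Mq^{r-k}\le\tfrac12L^{3r}.
\end{equation}

Let $X,X'$ be independent with distribution $P'$. By Lemma~\ref{lem:K}(c),
\begin{equation}\label{eq:root}
\E K_i(X,X')\ge\frac1{2M'}\qquad\text{for even }i\in[r/4,r].
\end{equation}
Let $\omega=\P(|\bar u|>\theta)$. By \eqref{eq:psd} we have $\E K_r(X,X')\le\delta$. Lemma~\ref{lem:K}(b) then gives $\omega(\theta/3)^r\le\delta+(4z)^r$, and therefore
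\begin{equation}\label{eq:omega}
q^{2r}\omega\le L^r\big(\delta+(4z)^r\big)\le2 .
\end{equation}

\emph{Step 2: a submartingale.}
Draw distinct coordinates $j_1,\dots,j_r$ uniformly, and draw independent uniform symbols $y_1,\dots,y_r$. Let $\mathcal F_l$ be generated by the first $l$ pairs, and let $S_l=\{x:x_{j_1}=y_1,\dots,x_{j_l}=y_l\}$. Then $F_l=q^lP'(S_l)$ is a nonnegative martingale with
\[
F_0=1,\qquad F_{l+1}\le qF_l,\qquad\E|F_r-1|=\delta .
\]
Let $K_i^{(l)}$ be the kernel on the $N-l$ unrevealed coordinates, and put
\[
b_{l,i}=q^{2l}\sum_{x,x'\in S_l}P'(x)P'(x')K^{(l)}_i(x,x').
\]
By \eqref{eq:psd}, $b_{l,i}\ge0$. Since $q\one\{x_j=x'_j\}=1+(q-1)u_j$, averaging over the next coordinate and symbol gives
\begin{equation}\label{eq:rec}
\E[b_{l+1,i}\mid\mathcal F_l]=b_{l,i}+(q-1)b_{l,i+1}.
\end{equation}

Consider $x,x'\in S_l$ with $|\bar u|\le\theta$. Deleting the $l$ revealed coordinates changes $\bar u$ by at most $2l/(N-l)\le z$. So Lemma~\ref{lem:K}(a) gives $|K_i^{(l)}|\le(2\theta+4z)^i\le q^{-4i}$. Bounding the kernel by $1$ on all other pairs, we obtain
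\begin{equation}\label{eq:bup}
b_{l,i}\le q^{-4i}F_l^2+q^{2l}\omega,\qquad1\le i\le r-l.
\end{equation}

Let $Z_s$ be the partial sums of an auxiliary i.i.d.\ Bernoulli$(1-1/q)$ sequence. Let $\mathcal E_s$ be the event that $Z_{s'}\ge s'/4$ for all $s'<s$. The averages $1-Z_s/s$ form a reversed martingale with mean at most $1/2$, so Doob's maximal inequality gives $\P(\mathcal E_s)\ge1/3$. On $\mathcal E_s$ we have $(s+1)/4\le1+Z_s\le s+1$. For $0\le l\le r-1$, write $s=r-1-l$ and define
\[
\Phi_l=q^s\,\E_Z\big[b_{l,1+Z_s}\one_{\mathcal E_s}\big].
\]
By \eqref{eq:rec} and $\mathcal E_s\subseteq\mathcal E_{s-1}$,
\[
\E[\Phi_{l+1}\mid\mathcal F_l]=q^s\,\E_Z\big[b_{l,1+Z_s}\one_{\mathcal E_{s-1}}\big]\ge\Phi_l .
\]
The last increment of $Z_s$ is independent of $\mathcal E_s$. Given $\mathcal E_s$, it makes $1+Z_s$ even with probability at least $1/q$. Hence \eqref{eq:root} gives
\begin{equation}\label{eq:phi0}
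\Phi_0\ge\frac{q^{r-2}}{6M'}.
\end{equation}

\emph{Step 3: stopping.}
Let $\tau$ be the first $l\le r-1$ with $F_l>2$, and let $\tau=r-1$ if there is none. Then $\P(F_\tau>2)\le\E|F_\tau-1|\le\delta$. Since $F_\tau\le2q$, the bounds \eqref{eq:bup} and \eqref{eq:omega} give, with $s=r-1-\tau$,
\[
\Phi_\tau\le q^s\big(4q^2q^{-(s+1)}+q^{2\tau}\omega\big)\le4q+2 .
\]
On the event $F_\tau\le2$ we have $\tau=r-1$ and $|F_r-F_{r-1}|\le2(q-1)$. There, \eqref{eq:rec} with $i=0$ gives
\[
\Phi_\tau=b_{r-1,1}=\frac{\E[(F_r-F_{r-1})^2\mid\mathcal F_{r-1}]}{q-1}\le2\,\E\big[|F_r-F_{r-1}|\;\big|\;\mathcal F_{r-1}\big].
\]
The right side has mean at most $4\delta$. By optional stopping, $\Phi_0\le\E\Phi_\tau\le(4q+6)\delta\le112\,q\varepsilon$. Combining this with \eqref{eq:cell} and \eqref{eq:phi0} yields $M\ge q^{k-3}/(2688\,\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
We show that the square of a conditional bias is close to a polynomial of low degree in the observed pattern. Such a polynomial cannot be concentrated on a few patterns, so binary defects cannot be spread out as they were in Theorem~\ref{thm:ach}.

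Put $z=3\sqrt{t/(n-k)}$ and $\kappa=(4z)^t$. By \eqref{eq:bitcond}, $\sqrt\kappa\le\varepsilon$ and $n-k\ge144t$. Write $x^S=\prod_{j\in S}x_j$. For disjoint sets $U,S$ and $y\in\{\pm1\}^U$ define
\[
a_{U,S}(y)=\E_P\Big[X^S\prod_{j\in U}(1+y_jX_j)\Big],\qquad F_U=a_{U,\emptyset},\qquad\Lambda_U^2=\E_I\,a_{U,I}^2,
\]
where $I$ is a uniform $t$-subset of $U^c$. Averages over $y$ are uniform. Here $F_U$ is the density of $P_U$ with respect to $Q_U$, so the hypothesis gives
\begin{equation}\label{eq:l1}
\E_y|a_{U,S}|\le2\varepsilon\qquad\text{for }S\ne\emptyset,\ |U\cup S|\le k .
\end{equation}
Let $T$ be a uniform set of size $k-t$, and put $\lambda=\E_{T,y}\Lambda_T(y)$. We bound $\lambda$ from both sides.

\emph{Step 1: a lower bound on $\lambda$.}
For bits, $u_j=x_jx_j'$. Therefore $\Lambda_U^2=F_U^2\,\E K_t(X,X')$, where $X,X'$ are independent samples of the coordinates outside $U$, conditioned on the pattern $y$. If $M(y)$ atoms agree with $y$, Lemma~\ref{lem:K}(c) gives $\Lambda_T\ge F_T\,(M(y)^{-1/2}-\sqrt\kappa)$ whenever $F_T>0$. At least half of the patterns have $F_T\ge1/2$, and at least three quarters have $M(y)\le4M2^{t-k}$, where $M$ is the number of atoms of $P$. Since $\E_yF_T=1$,
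\begin{equation}\label{eq:lamlow}
\lambda+\varepsilon\ge\frac1{16}\sqrt{\frac{2^{k-t}}M}.
\end{equation}

\emph{Step 2: derivatives of order $2t$.}
Let $|U|=k-3t$, and let $B\subseteq G\subseteq U^c$ with $|G|=2t$. A uniform $t$-subset of $U^c$ avoids $G$ with probability at least $2^{-t}$. Hence, if $J$ is a uniform $t$-subset of $U^c\setminus G$,
\begin{equation}\label{eq:dom}
\E_J\,a_{U,B\cup J}^2\le2^tF_U^2\,\E\big[X^BX'^BK_t(X,X')\big]\le2^tF_U^2\,\E|K_t(X,X')|\le2^t\Gamma_U^2,
\end{equation}
where $\Gamma_U=\Lambda_U+\sqrt{2\kappa}\,F_U$. The last inequality uses $|K_t|\le K_t+2\kappa$, from Lemma~\ref{lem:K}(b).

Let $D$ be a uniform $2t$-subset of $T$, and put $U=T\setminus D$. Given $U$ and $y_U$, let $\Lambda_{U,D}^2$ be the average of $a_{U,I}^2$ over the $t$-sets $I\subseteq T^c$. Then $\E_D\Lambda_{U,D}^2=\Lambda_U^2$ and $\Lambda_{U,D}^2\le2^t\Lambda_U^2$, so $\Lambda_U\le2^{t/2}\E_D\Lambda_{U,D}$. Also $a_{U,I}=\E_{y_D}a_{T,I}$, so Minkowski's inequality gives $\Lambda_{U,D}\le\E_{y_D}\Lambda_T$. It follows that
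\begin{equation}\label{eq:gamma}
\E_{U,y}\Gamma_U\le2^{t/2}(\lambda+\varepsilon).
\end{equation}

For a $t$-set $I\subseteq T^c$ let $v_I=a_{T,I}^2$, a function on $\{\pm1\}^T$. Write $\partial_D$ for the mixed partial derivative of the multilinear extension. Since $a_{T,I}=\sum_{S\subseteq D}y^Sa_{U,I\cup S}$,
\begin{equation}\label{eq:split}
\partial_Dv_I=\sum_{S\subseteq D}a_{U,I\cup S}\;a_{U,I\cup(D\setminus S)} .
\end{equation}
This is the step that is special to bits: each coordinate of $D$ occurs in exactly one of the two factors.

List $D$ in random order, so that the $4^t$ terms of \eqref{eq:split} are indexed by subsets of $[2t]$. In each term, one factor contains at least $t$ elements of $D$. Let $J$ be the first $t$ of them. The other factor does not depend on $J$. Condition on $U$, $I$ and the entries of $D$ outside $J$, and apply \eqref{eq:dom} with $G=I\cup(D\setminus J)$. This gives
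\[
\E_{I,D}|\partial_Dv_I|\le2^{t/2}\,\Gamma_U\,\beta_U ,
\]
where $\beta_U(y)$ is the sum, over the terms, of the mean absolute value of the other factor. By \eqref{eq:l1}, $\E_y\beta_U\le2\cdot4^t\varepsilon$. Jensen's inequality, the Cauchy--Schwarz inequality and \eqref{eq:gamma} now give
\begin{equation}\label{eq:der}
\E_{T,D,y}\big(\E_I|\partial_Dv_I(y)|\big)^{1/2}\le\big(2^{t/2}\,\E\Gamma_U\,\E\beta_U\big)^{1/2}\le4^t\sqrt{\varepsilon(\lambda+\varepsilon)} .
\end{equation}

\emph{Step 3: polynomial approximation.}
Fix $T$ and a base point $y^0\in\{\pm1\}^T$. We have the Taylor expansion
\[
v_I(y)=\sum_{S\subseteq T}\partial_Sv_I(y^0)\prod_{j\in S}(y_j-y^0_j).
\]
Let $p_I$ be the part with $|S|<2t$. Grouping the other sets $S$ by their $2t$ smallest elements gives
\[
v_I(y)-p_I(y)=\sum_{|D|=2t}\partial_Dv_I\big(y^{(D)}\big)\prod_{j\in D}(y_j-y_j^0).
\]
Here $y^{(D)}$ agrees with $y^0$ up to coordinate $\max D$ and with $y$ afterwards. If $y$ and $y^0$ are independent and uniform, then $y^{(D)}$ is uniform. Put
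\[
e_T=\E_y\big(\E_I|v_I(y)-p_I(y)|\big)^{1/2},
\]
and for each $T$ choose the base point that minimizes $e_T$. Subadditivity of the square root and \eqref{eq:der} give
\begin{equation}\label{eq:eT}
\E_Te_T\le8^t\binom k{2t}\sqrt{\varepsilon(\lambda+\varepsilon)} .
\end{equation}

\emph{Step 4: an upper bound on $\lambda$.}
A real polynomial $p$ of degree at most $d$ on the uniform cube satisfies $\|p\|_2\le e^d\|p\|_1$ \cite[Theorem~9.22]{odonnell}. Put $\eta=e^{-4t}/8$. By Cauchy--Schwarz, a set of measure at most $2\eta$ carries at most half of $\|p_I\|_1$. For each $I$, remove the two sets
\[
\big\{y:v_I(y)>(2\varepsilon/\eta)^2\big\},\qquad\big\{y:\E_{I'}|v_{I'}(y)-p_{I'}(y)|>(e_T/\eta)^2\big\}.
\]
Each has measure at most $\eta$, by Markov's inequality together with \eqref{eq:l1} and the definition of $e_T$. The second set does not depend on $I$. Using $|p_I|\le v_I+|v_I-p_I|$ on what remains, and averaging over $I$, we get
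\[
\E_I\|p_I\|_1\le2\big[(2\varepsilon/\eta)^2+(e_T/\eta)^2\big].
\]
Consequently
\[
\E_y\Lambda_T=\E_y(\E_Iv_I)^{1/2}\le\big(\E_I\|p_I\|_1\big)^{1/2}+e_T\le3(\varepsilon+e_T)/\eta .
\]
Average over $T$ and insert \eqref{eq:eT}. For an absolute constant $C_1$ this gives $\lambda+\varepsilon\le C_1^t\binom k{2t}\sqrt{\varepsilon(\lambda+\varepsilon)}$, that is,
\[
\lambda+\varepsilon\le C_1^{2t}\binom k{2t}^2\varepsilon .
\]
Comparing with \eqref{eq:lamlow} and using $\binom k{2t}\le(ek/2t)^{2t}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
We split the cube into $2^d$ subcubes with a decision tree and place a separate linear code in each. Put $\beta=(n-k)/(n-d)$.

Build a complete binary tree of depth $d$ in which each internal node independently queries a uniform coordinate not queried by its ancestors. Let $A_v$ be the set of coordinates queried by the ancestors of node $v$. For a fixed $T$ of size $k$, let $w_v=2^{|A_v\setminus T|}$, and let $W_j$ be the sum of $w_v$ over the nodes at depth $j$. Define $\bar W_j=n^3\,(2(1+\beta+1/n))^j$, so that $W_0\le\bar W_0$.

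Condition on the queries at depths below $j$, and suppose that $W_j\le\bar W_j$. Then $W_{j+1}=2\sum_vw_v(1+\zeta_v)$, where the $\zeta_v$ are independent indicators of a query outside $T$, each with mean at most $\beta$. Since $w_v\le2^j\le\bar W_j/n^3$, we have $\sum_vw_v^2\le\bar W_j^2/n^3$. Hoeffding's inequality shows that $W_{j+1}\le\bar W_{j+1}$ except with probability $e^{-2n}$. As $n2^ne^{-2n}<1$, there is a tree with
\[
W_d\le en^32^d(1+\beta)^d\qquad\text{for every }T .
\]

Let $M'$ be the smallest power of two that is at least $en^32^k(1+\beta)^d$. Give each leaf $v$ a list of $M'$ codewords. On $A_v$ they take the values prescribed by the leaf. On the other coordinates they are the images of $\F_2^{\log M'}$ under a uniformly random linear map, drawn independently for each leaf. Say that $v$ fails for $T$ if this map is not onto the coordinates in $T\setminus A_v$. This has probability at most $2^{|T\setminus A_v|}/M'=2^{k-d}w_v/M'$. These probabilities sum to at most one, so $n$ or more leaves fail with probability at most $1/n!<2^{-n}$.

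Hence there is a choice for which fewer than $n$ leaves fail for each $T$. A leaf that does not fail has the same marginal on $T$ as the uniform distribution on its subcube, and the subcubes partition the cube. The combined codebook therefore has $\Delta_k\le n2^{-d}$. Its size is $2^dM'\le6n^32^{k+d}(1+\beta)^d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For (a), put $\mu=c_q\alpha/\log(2/\alpha)$ and $m=\lceil\mu n\rceil$. If $c_q$ is small enough, then $2\mu\log(eq^2/2\mu)<\alpha\log q$ for all $\alpha\in(0,1)$. So for large $n$, Theorem~\ref{thm:ach} applies to all $\varepsilon\ge2^{-\mu n}$. The factor $(2\binom nk)^{1/m}\le2^{(n+1)/m}$ is bounded. After decreasing $c_q$ if necessary, Theorem~\ref{thm:conv} gives the matching lower bound.

For (b), use Theorem~\ref{thm:tree} with $d=\lceil\gamma n+\log n\rceil$.

In (c), the upper bound follows from (b). For the lower bound, let $t$ be the smallest even integer that is at least $8\gamma n/\log(1/\alpha)$. For small $\alpha$ and large $n$ we have $3t\le k$ and $144t/(n-k)\le\sqrt\alpha$. So \eqref{eq:bitcond} holds with $\varepsilon=2^{-\gamma n}$. Also $k/t\le\log^3(1/\alpha)$. Theorem~\ref{thm:bits} then gives
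\[
\liminf_{n\to\infty}\frac1n\log M_2\big(n,k,2^{-\gamma n}\big)\ge\alpha+2\gamma-\frac{64\gamma}{\log(1/\alpha)}\log\big(C\log^3(1/\alpha)\big).\qedhere
\]
\end{proof}

\section{Applications}

The first application is to the problem that motivated high-probability soft covering. Consider a wiretap channel of type II whose main channel is discrete and memoryless with input alphabet $\F_q$. Let $I$ be its mutual information under the uniform input. With independent uniform codewords, a message rate $R$ leaves a total variation exponent of $(I-R-\alpha\log q)/2$. Quotient codebooks double this when the gap $I-R-\alpha\log q$ is small.

\begin{corollary}[Wiretap channel of type II]\label{cor:wiretap}
Let $q$ be a prime power that is not prime, and let $0<\alpha<1$. Suppose that $R>0$, that $0<\gamma\le c_q\alpha/\log(2/\alpha)$, and that $R+\alpha\log q+\gamma<I$. Then there are codes of rate at least $R$ with vanishing maximal error probability and the following property. For every message and every fixed set of at most $\alpha n$ positions, the transmitted symbols in those positions are within $2^{-\gamma n}$ of uniform in total variation.
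\end{corollary}

\begin{proof}
The upper bound in the proof of Corollary~\ref{cor:main}(a) gives a codebook of size $O(q^k2^{\gamma n})$ with $\Delta_k\le2^{-\gamma n}$. Draw an independent uniform shift in $\F_q^n$ for each of $2\lceil2^{nR}\rceil$ messages. To send a message, add its shift to a uniformly chosen codeword. Shifts do not change $\Delta_k$, so the secrecy claim holds for every choice of shifts.

Fix $0<\eta<I-R-\alpha\log q-\gamma$. The decoder looks for the unique message that has a shifted codeword whose information density with the output exceeds $n(I-\eta)$. The transmitted word is uniform, and each shifted codeword of another message is uniform and independent of it. The expected error probability is therefore at most $o(1)+O(2^{n(R+\alpha\log q+\gamma-I+\eta)})$, which tends to zero. Fix good shifts and discard the worse half of the messages.
\end{proof}

The second application is to almost $k$-wise independence. Over the alphabets and in the range of Corollary~\ref{cor:main}(a), the shortest seed has $k\log q+\log(1/\varepsilon)+O(1)$ bits. This is $\log(1/\varepsilon)-O(1)$ bits shorter than the seed of a random sample space. For bits, fix $a>0$ and suppose that $k\le n/2$ and $n^{-a}\le\varepsilon\le1/4$. Theorem~\ref{thm:bits}, with a constant even $t\ge8a$, shows that for large $k$ every seed needs
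\[
k+2\log(1/\varepsilon)-O_a(\log k)
\]
bits. When $2^k\ge k\log n$, the random construction attains this up to the last term.

Several questions remain open. For fixed $\alpha$ we have only bounds on $R_2(\alpha,\gamma)$. We have not determined $R_q(\alpha,\gamma)$ for alphabets outside Corollary~\ref{cor:main}(a) or for large $\gamma$. Corollary~\ref{cor:wiretap} is an achievability result only: our converses concern approximation of the uniform distribution with few atoms, and a general wiretap code need not do that. Finally, the constructions are randomized, and their guarantees are for total variation and for positions chosen before any symbol is read.

\end{document}
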